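# Short Proofs of Extreme Point Theorems and Conic Cuts for a Quadratic Set with On-Off Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeon, Linderoth and Miller determined the extreme points of the convex hull and of the continuous relaxation of a six-dimensional quadratic set with on-off constraints, and found four conic inequalities valid for it. We give short proofs of these results. One affine function yields both extreme point theorems, in every dimension and for every real constraint matrix, and shows that the extreme points are exposed. In the original setting of a $2\times2$ upper-triangular matrix with positive diagonal, one scalar inequality yields both optimal lifting coefficients, and one perspective step then gives all four cuts. In that setting we also exhibit a fractional extreme point that survives the cuts whenever the off-diagonal entry is nonzero.

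## 1 Introduction

Convex quadratic programs with on-off constraints, such as cardinality-constrained portfolio problems, lead to the set

$$X=\{(x,z,\eta)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R \mid \eta\ge x^TQx,\ 0\le x\le z\},$$

where $Q\succeq0$. For diagonal $Q$, the perspective reformulation [7, 8] describes $\operatorname{conv}(X)$. For other matrices, Jeon, Linderoth and Miller [11] split off positive definite $2\times2$ blocks $B=LL^T$ and substitute $x=Ay$ with $A=L^{-T}$, so that $x^TBx=y^Ty$. Giving each square its own epigraph variable produces the set considered here.

We define this set for an arbitrary matrix $A\in\mathbb R^{m\times n}$. Throughout, $x$ abbreviates $Ay$, the vector $y^2$ has entries $y_i^2$, and $e$ is the vector of ones. The set $S$ and its convex continuous relaxation $\mathcal R(S)$ are

$$\mathcal R(S)\stackrel{\rm def}{=}\{(y,t,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m\mid t\ge y^2,\ 0\le x\le z\le e\},\tag{1}$$

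$$S\stackrel{\rm def}{=}\{(y,t,z)\in\mathcal R(S)\mid z\in\{0,1\}^m\}.\tag{2}$$

The case studied in [11] is

$$A=\begin{bmatrix}a_{11}&a_{12}\\0&a_{22}\end{bmatrix},\qquad a_{11},a_{22}>0.\tag{3}$$

For this case, Theorems 2.1 and 2.2 of [11] list the extreme points of $\mathcal R(S)$ and $\operatorname{conv}(S)$, and Propositions 2.2–2.5 give four valid conic inequalities. (Numbering and comparisons refer to the preprint of January 15, 2015.) The two theorems are proved there separately, through a preliminary lemma and four arguments by contradiction. The inequalities are checked one at a time over the values of $z$. Two of them need lifting coefficients, each obtained from a nested parametric optimization problem with several cases.

We prove both theorems at once by writing down an objective function whose unique minimizer is a prescribed candidate point. We also observe that the two lifting problems are the same problem with its variables exchanged, and solve it by completing a square. The proofs use no result of [11] or of the papers discussed next.

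Later work has concentrated on convex hulls. Atamtürk and Gómez [2] treat the function $(x_1-x_2)^2$. They also verify directly the limiting inequalities of [11] for that function, corresponding to $a_{12}/a_{22}=1$; this is the closest precedent we know for Section 2.2. Han, Gómez and Atamtürk [9] and De Rosa and Khajavirad [4] describe bivariate hulls without upper bounds on $x$. With upper bounds, Dong and Linderoth [5] lift inequalities in the space of all quadratic monomials. For two variables, Anstreicher and Burer [1] give a semidefinite description of the hull in that space, and Zhang, Ouyang and Yang [12] classify its valid inequalities. Squared positive parts like ours appear in their lifting computation [12, Corollary 2.4].

The ingredients of our proofs are classical. A squared distance becomes affine after lifting to a paraboloid, as in Edelsbrunner and Seidel [6]. The same device shows that the points $(x,xx^T)$ are extreme in the hull studied by Burer and Letchford [3]; we add to it the slacks of the on-off constraints. The function in our scalar lemma is twice Huber's function [10], and the perspective step is that of [7, 8]. The four inequalities and their coefficients are due to [11].

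Section 2 contains the proofs of the extreme point theorems and the inequalities. Section 3 shows that, for (3) with $a_{12}\ne0$, the inequalities do not describe $\operatorname{conv}(S)$.

## 2 Structure of the Set S

### 2.1 Extreme Points

Once $y$ is fixed, the constraints (1) place each $t_i$ in $[y_i^2,\infty)$ and each $z_j$ in $[x_j,1]$, independently of one another. The candidate extreme points are those with every such coordinate at an endpoint:

$$E\stackrel{\rm def}{=}\{(y,t,z)\in\mathcal R(S)\mid t=y^2,\ z_j\in\{x_j,1\}\ \forall j\}.$$

In $S$ the condition on $z$ is automatic, because $z_j=0$ forces $x_j=0$. Hence

$$E\cap S=\{(y,t,z)\in S\mid t=y^2\}.\tag{4}$$

A point of a convex set is *exposed* if it is the unique minimizer of an affine function over the set. Exposed points are extreme.

**Theorem 2.1.** *For every real matrix $A$,*

$$\operatorname{ext}(\mathcal R(S))=E\qquad\text{and}\qquad\operatorname{ext}(\operatorname{conv}(S))=E\cap S,$$

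*and all these extreme points are exposed.*

*Proof.* A point of $\mathcal R(S)\setminus E$ has a coordinate with $t_i>y_i^2$ or $x_j<z_j<1$. This coordinate can be moved slightly in both directions within $\mathcal R(S)$, so the point is not extreme. For a point of $S\setminus E$, the coordinate is some $t_i$ by (4), and both moves stay in $S$. Since extreme points of $\operatorname{conv}(S)$ lie in $S$, this proves both inclusions "$\subseteq$".

Conversely, let $\hat p=(\hat y,\hat t,\hat z)\in E$, and define

$$\ell(y,t,z)=\|y-\hat y\|^2+\sum_i(t_i-y_i^2)+\sum_{j:\,\hat z_j=1}(1-z_j)+\sum_{j:\,\hat z_j<1}(z_j-x_j).\tag{5}$$

The squares $y_i^2$ cancel, so $\ell$ is affine. On $\mathcal R(S)$ every term is nonnegative, and all terms vanish exactly at $\hat p$. Thus $\ell$ exposes $\hat p$ in $\mathcal R(S)$ and, when $\hat p\in S$, in the subset $\operatorname{conv}(S)$. □

To compare with [11], take $A$ as in (3) and let $P_z=\{y\mid 0\le Ay\le z\}$. The set $E$ consists of the four families

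$$(\alpha,\beta,\alpha^2,\beta^2,z_1,z_2),\qquad(\alpha,\beta)\in P_{(1,1)},\quad z_1\in\{1,\ a_{11}\alpha+a_{12}\beta\},\quad z_2\in\{1,\ a_{22}\beta\},$$

which is Theorem 2.1 of [11]. By (4), the set $E\cap S$ consists of the four families

$$(\alpha,\beta,\alpha^2,\beta^2,z_1,z_2),\qquad z\in\{0,1\}^2,\quad(\alpha,\beta)\in P_z,$$

which is Theorem 2.2 of [11]. That theorem is printed with $\operatorname{conv}(\mathcal R(S))$, but its proof and the surrounding text concern $\operatorname{conv}(S)$.

### 2.2 Conic Inequalities for S

From now on, $A$ has the form (3). Write $r_+=\max\{r,0\}$, and for $\rho,\sigma\ge0$ let

$$h(\rho,\sigma)\stackrel{\rm def}{=}\rho^2-\big((\rho-\sigma)_+\big)^2.$$

Note that $h\ge0$ and $h(\rho,0)=0$. The following lemma solves both lifting problems.

**Lemma 2.1.** *Let $\rho,\sigma\ge0$. If $r\le\rho$ and $s\le\sigma$, and $r,s$ are not both negative, then*

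$$r^2-(r-s)^2\le h(\rho,\sigma).$$

*Equality holds at $r=\rho$, $s=\min\{\rho,\sigma\}$.*

*Proof.* The hypotheses give $rs\le\rho s_+$ and $s_+\le\sigma$. Therefore

$$r^2-(r-s)^2=2rs-s^2\le2\rho s_+-(s_+)^2=\rho^2-(\rho-s_+)^2\le h(\rho,\sigma).$$

The equality case follows by substitution. □

Set

$$c=\frac{a_{12}}{a_{22}},\qquad\kappa=\frac{h(c_+,1)}{a_{11}^2},\qquad\nu=h(1,c_+).\tag{6}$$

Expanding (6) gives the coefficients of [11]:

| | $c\le0$ | $0\le c\le1$ | $c\ge1$ |
|---|---|---|---|
| $a_{11}^2\kappa$ | $0$ | $c^2$ | $2c-1$ |
| $\nu$ | $0$ | $2c-c^2$ | $1$ |

**Theorem 2.2.** *Let $A$ have the form (3). The inequalities*

$$z_2\cdot t_2\ge y_2^2,\tag{Ineq 1}$$

$$z_2\cdot(t_1+\kappa z_1)\ge(a_{12}y_2/a_{11})^2,\tag{Ineq 2}$$

$$z_1\cdot(a_{11}^2t_1+\nu z_2)\ge(a_{11}y_1+a_{12}y_2)^2,\tag{Ineq 3}$$

$$(z_1+z_2)\cdot t_1\ge y_1^2\tag{Ineq 4}$$

*are second-order cone constraints on $\mathcal R(S)$ and are valid for $\operatorname{conv}(S)$. Neither $\kappa$ nor $\nu$ can be decreased.*

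*Proof.* Let $(y,t,z)\in S$, and put $u=x_1$ and $v=a_{12}y_2=cx_2$. Then

$$0\le u\le z_1,\qquad v\le c_+z_2,\qquad(u-v)^2=a_{11}^2y_1^2\le a_{11}^2t_1.$$

Apply Lemma 2.1 to $(r,s)=(v,u)$ with bounds $(c_+,z_1)$, and to $(r,s)=(u,v)$ with bounds $(1,c_+z_2)$. Since $z$ is binary and $h(\rho,0)=0$, we obtain

$$v^2\le a_{11}^2(t_1+\kappa z_1),\qquad u^2\le a_{11}^2t_1+\nu z_2.\tag{7}$$

Each of the four inequalities is displayed as $\zeta\cdot\tau\ge w^2$, with $\zeta,\tau,w$ linear in $(y,t,z)$. On $S$ we have $\tau\ge w^2$, by (7) or by $t\ge y^2$. Moreover, $\zeta$ is a nonnegative integer, and $\zeta=0$ forces $w=0$, since $z_j=0$ forces $x_j=0$. Hence $\zeta\tau\ge w^2$ on $S$. On $\mathcal R(S)$ both factors are nonnegative, so this inequality is equivalent to $\|(2w,\zeta-\tau)\|\le\zeta+\tau$. This is a convex second-order cone constraint, so it holds on $\operatorname{conv}(S)$.

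Finally, take $z=(1,1)$ and $t=y^2$. As $x$ ranges over $[0,1]^2$, the pair $(u,v)$ takes every value in $[0,1]\times[0,c_+]$. The equality case of Lemma 2.1 therefore occurs in each application. So (Ineq 2) and (Ineq 3) are each tight at a point of $S$ with $z_1z_2=1$, which any smaller coefficient would cut off. □

Theorem 2.2 contains Propositions 2.2–2.5 of [11], together with the minimality of the lifting coefficients established in their proofs.

## 3 Limits of the Conic Inequalities

Let $\mathcal T(S)$ be the set of points of $\mathcal R(S)$ that satisfy (Ineq 1)–(Ineq 4). Section 3.1 of [11] finds by numerical experiment that $\mathcal T(S)$ can be larger than $\operatorname{conv}(S)$. Theorem 2.1 gives a proof for every nondiagonal matrix of the form (3).

**Proposition 3.1.** *Let $A$ have the form (3) with $a_{12}\ne0$. Then $\mathcal T(S)$ contains an extreme point of $\mathcal R(S)$ with $0<z_1<1$, and $\mathcal T(S)\ne\operatorname{conv}(S)$.*

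*Proof.* Take $x_2=0$ if $c>0$ and $x_2=1$ if $c<0$. Then $v=cx_2$ satisfies $v\le0$ and $v^2+\nu>0$. Choose $0<\varepsilon<\min\{1,v^2+\nu\}$, and let $p\in E$ be given by

$$x_1=z_1=\varepsilon,\qquad z_2=1,\qquad y=A^{-1}x,\qquad t=y^2.$$

Since $z_2=1$, both (Ineq 1) and (Ineq 4) hold. Since $a_{11}^2t_1=(\varepsilon-v)^2\ge v^2$, so does (Ineq 2). The left side of (Ineq 3) is at least $\varepsilon(v^2+\nu)\ge\varepsilon^2$, and its right side is $\varepsilon^2$. Thus $p\in\mathcal T(S)$.

By Theorem 2.1, $p$ is extreme in $\mathcal R(S)$. Since $p\notin S$, it cannot be a convex combination of points of $S$. □

In particular, the remark in the introduction of [11] that the four inequalities cut off all extreme points of the continuous relaxation should not be read literally, even for fractional points. Section 3.2 of that paper already states only conditional separation results.

## 4 Conclusions

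The affine function (5) identifies the extreme points of $\mathcal R(S)$ and $\operatorname{conv}(S)$ for every real matrix $A$. For matrices of the form (3), two applications of Lemma 2.1 and a perspective step give the four conic inequalities of [11] with their optimal lifting coefficients. By Proposition 3.1, a description of $\operatorname{conv}(S)$ needs further inequalities when $a_{12}\ne0$. We have not attempted such a description, nor revisited the computational study of [11].
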